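# A short proof of the generalization bound for semi-supervised learning on spectral sparsifiers

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Graph-based *semi-supervised learning* (SSL) predicts the labels of all the nodes of a graph from a few observed ones. The *harmonic function solution* (HFS, Zhu et al., 2003) and its centered variant stable-HFS (Belkin et al., 2004) do so by Laplacian-regularized least squares, which is costly on dense graphs. Calandriello, Lazaric, and Valko (2026) run stable-HFS on a spectral sparsifier and bound the resulting test error by the training error of the exact solution, plus explicit terms. Their analysis, like those of Calandriello et al. (2016; 2018), goes through algorithmic stability. It uses one resolvent expansion to exchange a labeled node and another to change the graph. It then invokes the stability theorem of Cortes et al. (2008; 2009), which rests on a bounded-differences inequality for nonlinear functions of a sample drawn without replacement.

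In this paper we prove a sharper bound with none of these tools. For *every* labeled set, the solution is close to a single vector that does not depend on that set. By Cauchy–Schwarz, the only random quantity left is then an average of fixed numbers. The original statement omits a scale factor, and we show that it is false without it when the labels are large. We prove it for all scales with the factor restored. We also prove it exactly as printed in a range that includes the standard SSL setting.

Comparing a regularized estimator with a deterministic one is a classical idea in kernel regression (Smale & Zhou, 2007), and Liu et al. (2017) use it for stable algorithms. For independent samples, Feldman and Vondrák (2019), Bousquet et al. (2020), and Nguyen-Cung and Nguyen (2026) sharpen the general stability theorem by much deeper arguments. El-Yaniv and Pechyony (2009) obtain a different bound for stable-HFS through transductive Rademacher complexity. Our sampling step is the martingale argument of Serfling (1974), with the final sum estimated as in Cortes et al. (2009). The only external result we use is the Hoeffding–Azuma inequality.

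## 2. SSL on a Spectral Sparsifier

**Notation.** Let $\mathcal G$ be a connected weighted graph on $n$ nodes with labels $\mathbf y\in\mathbb R^n$. Its Laplacian $L_{\mathcal G}$ has smallest nonzero eigenvalue $\lambda_1$ and largest eigenvalue $\lambda_n$. The labeled set $\mathcal S$ is a uniformly random set of $l\ge1$ nodes, and its complement $\mathcal T$ has $u=n-l\ge1$ nodes. The empirical and generalization errors are

$$
\widehat R(\mathbf f)=\frac1l\sum_{i\in\mathcal S}(f_i-y_i)^2,\qquad R(\mathbf f)=\frac1u\sum_{i\in\mathcal T}(f_i-y_i)^2 .
$$

We write $\mathbf 1_{\mathcal S}$ for the indicator vector of $\mathcal S$, $I_{\mathcal S}=\operatorname{diag}(\mathbf 1_{\mathcal S})$, and $P$ for the orthogonal projection onto $\mathcal F=\{\mathbf f:\langle\mathbf f,\mathbf 1\rangle=0\}$. Norms are Euclidean or spectral, and $^+$ denotes the pseudoinverse.

**Stable-HFS.** For $\gamma>0$, stable-HFS returns

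$$
\widehat{\mathbf f}=\arg\min_{\mathbf f\in\mathcal F}\ \widehat R(\mathbf f)+\gamma\,\mathbf f^{\mathsf T}L_{\mathcal G}\mathbf f .
$$

**Sparse-HFS.** Sparse-HFS returns the minimizer $\widetilde{\mathbf f}$ of the same problem with $\mathcal G$ replaced by a sparsifier $\mathcal H$. These two constrained minimizers are the functions analyzed in the original proof.

**Definition 1.** For $0\le\varepsilon<1$, a reweighted subgraph $\mathcal H$ is a $1\pm\varepsilon$ spectral sparsifier of $\mathcal G$ if $(1-\varepsilon)L_{\mathcal G}\preceq L_{\mathcal H}\preceq(1+\varepsilon)L_{\mathcal G}$.

The sparsifier is built from the edges alone, independently of $\mathcal S$. As in the original analysis, we fix an $\mathcal H$ that satisfies Definition 1 and take probabilities over $\mathcal S$. Set

$$
A=l\gamma L_{\mathcal H},\qquad B=l\gamma L_{\mathcal G},\qquad a=l\gamma(1-\varepsilon)\lambda_1 .
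$$

Both matrices have range $\mathcal F$, with $\|A^+\|\le1/a$ and $\|B^+\|=(1-\varepsilon)/a$. In terms of the residuals $\widetilde{\mathbf r}=I_{\mathcal S}(\mathbf y-\widetilde{\mathbf f})$ and $\widehat{\mathbf r}=I_{\mathcal S}(\mathbf y-\widehat{\mathbf f})$, the optimality conditions are $A\widetilde{\mathbf f}=P\widetilde{\mathbf r}$ and $B\widehat{\mathbf f}=P\widehat{\mathbf r}$. Equivalently,

$$
\widetilde{\mathbf f}=A^+\widetilde{\mathbf r},\qquad \widehat{\mathbf f}=B^+\widehat{\mathbf r}.\tag{1}
$$

Each minimizer does at least as well as $\mathbf f=\mathbf 0$. Hence, if all $|y_i|\le k$,

$$
\|\widetilde{\mathbf r}\|,\ \|\widehat{\mathbf r}\|\le k\sqrt l\qquad\text{and, by (1),}\qquad\|\widetilde{\mathbf f}\|,\ \|\widehat{\mathbf f}\|\le k\sqrt l/a.\tag{2}
$$

## 3. Theoretical Analysis

For $0<\delta<1$, let

$$
\pi(l,u)=\frac{lu}{n-0.5}\cdot\frac1{1-1/(2\max\{l,u\})},\qquad\sigma=\sqrt{\frac{\pi(l,u)\ln(1/\delta)}2}.
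$$

Theorem 1 of Calandriello et al. (2026) assumes labels bounded by $k$ and pointwise errors bounded by $c$. It asserts that, with probability at least $1-\delta$,

$$
R(\widetilde{\mathbf f})\le\widehat R(\widehat{\mathbf f})+\frac{l^2\gamma^2\lambda_n^2k^2\varepsilon^2}{(a-1)^4}+\beta+\Big(2\beta+\frac{c^2n}{lu}\Big)\sigma,\tag{3}
$$

where we set $\beta$ equal to its stated upper bound,

$$
\beta=\frac{1.5\,k\sqrt l}{(a-1)^2}+\frac{\sqrt2\,k}{a-1}.
$$

Three points about this statement need care.

- It tacitly assumes $a>1$, since its proof bounds the norm of an inverse by $1/(a-1)$.
- It imposes the error bound $c$ on the whole linear space $\mathcal F$, where no finite bound can hold. We impose it only on the returned solutions.
- The number $\beta$ bounds how much the *predictions* move when one labeled node is exchanged. The stability theorem needs a bound on how much the *squared losses* move, which is $2c\beta$ (Cortes et al., 2009, Section 2.2). The general form of the theorem is therefore (3) with $2c\beta$ in place of $\beta$. Section 4 shows that (3) can fail without this correction.

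**Theorem 1.** *Suppose that $|y_i|\le k$, $|\widetilde f_i-y_i|\le c$, and $|\widehat f_i-y_i|\le c$ for every node $i$ and every labeled set of size $l$. Then, with probability at least $1-\delta$,*

$$
R(\widetilde{\mathbf f})\le\widehat R(\widehat{\mathbf f})+2cb+\frac{c^2n}{lu}\,\sigma,\qquad\text{where}\quad b=\frac{5k}{4a}+\frac{k\sqrt{n/u}}{a^2}.\tag{4}
$$

*If $a>1$, each of the following also holds with probability at least $1-\delta$.*

*(i) Inequality (3) with $2c\beta$ in place of $\beta$, under no further condition.*

*(ii) Inequality (3) exactly as printed, provided that $2c\le1+2\sigma$, or that $l\le u$ and $2k\le1+2\sigma$. In particular, this covers all problems with labels in $[-1,1]$, $l\le u$, and $\delta\le0.6$.*

Bound (4) improves on (i) in several ways. It holds for every $a>0$, has no term in $\lambda_n$, and does not multiply any graph-dependent term by $\sigma$. For $l\le u$ and fixed $c,k,\gamma\lambda_1,\varepsilon,\delta$, the graph-dependent part is of order $1/l$ in (4), against at least $1/\sqrt l$ in (3). The original comparison of the two empirical errors also drops the cross term of a square. Step 3 below replaces that comparison, and no further correction of (3) is needed.

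*Proof.*

**Step 1 (a fixed reference).** The vector $\mathbf g=\frac lnA^+\mathbf y$ does not depend on $\mathcal S$. By (1),

$$
\widetilde{\mathbf f}-\mathbf g=A^+\Big[\big(I_{\mathcal S}-\tfrac lnI\big)\mathbf y-I_{\mathcal S}\widetilde{\mathbf f}\Big].
$$

The diagonal matrix $I_{\mathcal S}-\frac lnI$ has $l$ entries equal to $u/n$ and $u$ entries equal to $-l/n$. Their squares sum to $lu/n$, so (2) gives

$$
\|\widetilde{\mathbf f}-\mathbf g\|\le\frac ka\sqrt{\frac{lu}n}+\frac{k\sqrt l}{a^2}.
$$

Let $\mathbf w=\mathbf 1_{\mathcal T}/u-\mathbf 1_{\mathcal S}/l$, which has norm $\sqrt{n/(lu)}$. The function $\phi(t)=\min\{t^2,c^2\}$ is $2c$-Lipschitz, and the numbers $z_i=\phi(g_i-y_i)\in[0,c^2]$ do not depend on $\mathcal S$. By Cauchy–Schwarz,

$$
\begin{aligned}
R(\widetilde{\mathbf f})-\widehat R(\widetilde{\mathbf f})=\sum_iw_i\,\phi(\widetilde f_i-y_i)
&\le\langle\mathbf w,\mathbf z\rangle+2c\,\|\mathbf w\|\,\|\widetilde{\mathbf f}-\mathbf g\|\\
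&\le\langle\mathbf w,\mathbf z\rangle+2c\Big(\frac ka+\frac{k\sqrt{n/u}}{a^2}\Big).
\end{aligned}\tag{5}
$$

**Step 2 (sampling fixed numbers).** We use the Hoeffding–Azuma inequality in the following form (McDiarmid, 1989). If, given the past, the $j$-th increment of a martingale $Z$ lies in an interval of fixed length $d_j$, then $\Pr(Z_m-Z_0\ge t)\le\exp(-2t^2/\sum_{j\le m}d_j^2)$ for all $t>0$.

Let $m=\min\{l,u\}$ and $M=\max\{l,u\}$. Draw the smaller of $\mathcal S$ and $\mathcal T$ (say $\mathcal S$ if $l=u$) one node at a time. Let $Z_j$ be the mean of $\mathbf z$ over the nodes that remain after $j$ draws. If the $j$-th draw is node $i$, then

$$
Z_j-Z_{j-1}=\frac{Z_{j-1}-z_i}{n-j}.
$$

Thus $Z$ and $-Z$ are martingales with $d_j=c^2/(n-j)$, and

$$
\sum_{j=1}^m\frac1{(n-j)^2}\le\sum_{s=M}^{n-1}\Big(\frac1{s-0.5}-\frac1{s+0.5}\Big)=\frac m{(M-0.5)(n-0.5)}=\frac{\pi(l,u)}{M^2}.\tag{6}
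$$

The remaining nodes have mean $Z_m$, and the drawn nodes have mean $(nZ_0-MZ_m)/m$. Hence $\langle\mathbf w,\mathbf z\rangle=\pm\frac nm(Z_m-Z_0)$, with a sign that depends only on which set was drawn. Taking $t=c^2\sigma/M$, we get, with probability at least $1-\delta$,

$$
\langle\mathbf w,\mathbf z\rangle\le\frac{c^2n}{lu}\,\sigma.\tag{7}
$$

**Step 3 (changing the graph).** The residual $\widetilde{\mathbf r}$ is supported on $\mathcal S$, we have $P\widetilde{\mathbf r}=A\widetilde{\mathbf f}$, and $\widehat{\mathbf f}-\widetilde{\mathbf f}\in\mathcal F$. Therefore

$$
\|\widetilde{\mathbf r}\|^2-\|\widehat{\mathbf r}\|^2\le2\langle\widetilde{\mathbf r},\widetilde{\mathbf r}-\widehat{\mathbf r}\rangle=2\langle\widetilde{\mathbf r},\widehat{\mathbf f}-\widetilde{\mathbf f}\rangle=2\,\widetilde{\mathbf f}^{\mathsf T}A(\widehat{\mathbf f}-\widetilde{\mathbf f})\le\tfrac12\,\widehat{\mathbf f}^{\mathsf T}A\widehat{\mathbf f}.
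$$

The two inequalities are rearrangements of $\|\widetilde{\mathbf r}-\widehat{\mathbf r}\|^2\ge0$ and $(\widehat{\mathbf f}-2\widetilde{\mathbf f})^{\mathsf T}A(\widehat{\mathbf f}-2\widetilde{\mathbf f})\ge0$. By Definition 1 and (1),

$$
\widehat{\mathbf f}^{\mathsf T}A\widehat{\mathbf f}\le(1+\varepsilon)\,\widehat{\mathbf r}^{\mathsf T}B^+\widehat{\mathbf r}\le\frac{1-\varepsilon^2}a\|\widehat{\mathbf r}\|^2\le\frac{ckl}a,
$$

because $\|\widehat{\mathbf r}\|$ is at most both $c\sqrt l$ and $k\sqrt l$. Dividing by $l$ gives

$$
\widehat R(\widetilde{\mathbf f})-\widehat R(\widehat{\mathbf f})\le\frac{ck}{2a}.\tag{8}
$$

Adding (5), (7), and (8) proves (4).

It remains to compare constants when $a>1$. Since $5/4<\sqrt2$ and $n/u\le l+1\le2l$, we have $b\le\beta$. The coefficient of $\beta$ in (3) is $1+2\sigma$, so (i) and the first case of (ii) follow.

For the second case, (2) lets us apply (4) with $c'=\min\{c,\,k(1+\sqrt l/a)\}$ in place of $c$. If $l\le u$, then $b\le\sqrt2\,k(a^{-1}+a^{-2})\le\sqrt2\,k/(a-1)$. Hence $2c'b\le2k\beta\le(1+2\sigma)\beta$, as required. Finally, the last term of the first sum in (6) is $1/M^2$, so $\pi(l,u)\ge1$. Thus $1+2\sigma\ge2$ whenever $\delta\le0.6<e^{-1/2}$. ∎

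**Remark (stability).** The proof does not use the original stability estimate, but that estimate also follows quickly. Let $\widetilde{\mathbf f}'$ be the solution for a set $\mathcal S'$ obtained from $\mathcal S$ by one exchange, and put $\mathbf d=\widetilde{\mathbf f}-\widetilde{\mathbf f}'$. Subtracting the two optimality conditions gives

$$
a\|\mathbf d\|^2\le\mathbf d^{\mathsf T}(A+I_{\mathcal S})\mathbf d=\mathbf d^{\mathsf T}(I_{\mathcal S}-I_{\mathcal S'})(\mathbf y-\widetilde{\mathbf f}')\le\|\mathbf d\|\big(\sqrt2\,k+k\sqrt l/a\big).
$$

For $a>1$ this yields $\|\mathbf d\|\le\beta$, so each squared loss moves by at most $2c\beta$.

## 4. Example

We show that the printed inequality (3) needs a restriction such as the one in (ii). Let $\mathcal G=\mathcal H$ be the complete graph, with $\varepsilon=0$, $l=u=400$, and $\mathbf y=k\mathbf 1$. Choose $\gamma$ so that $a=10$, which gives $A=B=10P$. For every $\mathcal S$, the optimality conditions are solved by

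$$
\widetilde{\mathbf f}=\widehat{\mathbf f}=\frac k{21}(\mathbf 1_{\mathcal S}-\mathbf 1_{\mathcal T}).
$$

We may therefore take $c=22k/21$, and

$$
R(\widetilde{\mathbf f})-\widehat R(\widehat{\mathbf f})=\frac{22^2-20^2}{21^2}\,k^2>0.19\,k^2 .
$$

For $\delta=0.05$ we have $17<\sigma<18$. Also $\beta<0.53k$, so (3) would bound this gap by $20k+0.1k^2$. With $k=250$, inequality (3) thus fails for *every* labeled set. By continuity it still fails for small $\varepsilon>0$.

In this example $2k<2c<15(1+2\sigma)$. Hence neither threshold in (ii) can be raised by a factor of $15$.

## 5. Conclusions and Future Work

The generalization guarantee for sparse-HFS follows from Cauchy–Schwarz around a fixed vector, concentration of a sample mean, and two completed squares. The argument also removes the dependence on $\lambda_n$. Like (3), bound (4) is informative mainly when $a$ is large, and (2) shows that the solution is then strongly shrunk toward zero. It would be useful to find an equally short analysis under weak regularization, perhaps one that exploits the smoothness of $\mathbf y$ on the graph.
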